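# Traveling Light: Adversarial Bandits in Constant Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adversarial bandit problem with $n$ arms and $T$ rounds when the player can store only a constant number of words, that is, $O(\log nT)$ bits. Constant space is known to suffice for stochastic rewards. Against an oblivious adversary, the known algorithms with regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$ use polylogarithmic memory.

The difficulty is that an arm can look good on one time scale and bad on another, and the player has no room to keep a candidate for each scale. We show that constant space suffices nonetheless: for every fixed $\delta>0$, a player with $O(\log nT)$ bits can guarantee expected regret $n^{O(1/\delta)}T^{1/2+\delta}$. The proof builds on the local repetition lemma of Feige, Koren and Tennenholtz. That lemma saves only a polylogarithmic factor in the regret, and we show how to turn such a saving into a polynomial one.

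## 1 Introduction

A player repeatedly chooses one of $n$ arms and sees the reward of that arm alone. Her goal is to earn nearly as much as the best fixed arm. The usual solution keeps a weight for every arm. Suppose instead that she has room for only a few arm names and a few counters. To try a new arm she must forget an old one, and if she meets the old one again she will not recognize it.

When each arm has a fixed reward distribution, forgetting does little harm, because measurements can be repeated. Against an adversary they cannot. The best arm may suffer bad stretches of every length, and other arms may imitate it for a while and then fail. We ask whether a constant amount of storage is still enough, and show that it is.

### 1.1 The Bounded-Memory Bandit Model

Before the game, an adversary fixes a *table* of rewards $r_t(i)\in[0,1]$, for $t\in[T]$ and $i\in[n]$, where $n\ge2$. In round $t$ the player chooses an arm $I_t$ and observes $r_t(I_t)$. Her expected regret is
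$$\max_i\sum_t r_t(i)-\mathbf E\sum_t r_t(I_t).$$

An algorithm *uses $s$ bits* if it has at most $2^s$ states. In each round it makes a random transition, plays the arm named by its state, and makes another random transition that depends on the reward. It knows $n$ and $T$, and computation within a transition is free. Everything carried between rounds is charged, including the round number and any coin tosses to be reused. A *word* is $\log(nT)$ bits, with $\log$ to base 2.

### 1.2 Main Results

**Theorem 1.** *For every $\delta\in(0,1/2)$ there is a bandit algorithm that uses $O_\delta(\log nT)$ bits and has expected regret*
$$O_\delta\big(n^{O(1/\delta)}\,T^{1/2+\delta}\big)$$
*on every table.*

The exponent of $T$ cannot go below $1/2$ even with unlimited memory (Auer et al., 2002). Taking $\delta=1/4$ and restarting periodically gives a memory bound independent of the horizon.

**Corollary 2.** *For every $\epsilon\in(0,1/2)$, an algorithm with $O(\log(n/\epsilon))$ bits has expected regret at most $\epsilon T$ for all $T\ge\mathrm{poly}(n/\epsilon)$.*

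An algorithm with fewer than $\log n$ bits never plays some arm, and so has regret $T$ on some table. Corollary 2 is therefore optimal up to a constant factor whenever $\epsilon\ge1/\mathrm{poly}(n)$. Both results apply also to prediction with expert advice, where the player receives more feedback.

### 1.3 Discussion and Related Work

Liau et al. (2018) showed that $O(1)$ words suffice for stochastic bandits. The question of how little memory the adversarial problem needs goes back at least to Xu and Zhao (2021). Their algorithm arranges the arms in a tree. It saves memory by deepening the tree, which drives the exponent of $T$ in the regret to 1.

For expert advice, the question was taken up by Srinivas et al. (2022). Peng and Zhang (2023) achieved sublinear regret in sublinear space. Peng and Rubinstein (2023) achieved regret $\widetilde O(\sqrt{nT})$ with $\mathrm{polylog}(nT)$ memory. They also showed that an adaptive adversary forces about $\sqrt n$ bits, so obliviousness is essential here.

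With bandit feedback and polylogarithmic memory, Braverman et al. (2026) obtained regret $\widetilde O(nT^{2/3})$, and Brukhim et al. (2026) obtained $\widetilde O(n^{1/3}T^{2/3})$. Xing et al. (2026, Appendix D) also work in the polylogarithmic regime.

The regret bounds just quoted depend on $n$ more mildly than ours. Our contribution is the memory bound. To our knowledge, regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$ was not known to be achievable with $O(1)$ words, even with full feedback.

Feige, Koren and Tennenholtz (2014) studied a different problem, that of competing with stateful policies. In their *hidden bandit* problem, a player can only keep her current arm or make a random attempt to reach a reference arm. They do not consider memory, but our player is in much the same position. Applied to $n$ arms, their regret bound is $O(\sqrt n\,T\log\log T/\log^{1/4}T)$, which is nontrivial only for exponentially large $T$.

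### 1.4 The Pool Game

Most of our work is done in an auxiliary game. It separates the question of which arms to remember from the question of which remembered arm to play.

**The model.** In each round the player chooses a *pool* of arms, sees all their rewards, and is paid the largest. Regret is measured against the best fixed arm. With a pool of one arm this is the bandit problem. We count memory in bits and in *registers*, each of which holds a sum of rewards.

**Results.** We prove the following two theorems and then deduce Theorem 1.

**Theorem 3.** *For every $\epsilon\in(0,1/2)$ there is a pool algorithm with horizon $\mathrm{poly}(n/\epsilon)$ and expected regret at most $\epsilon$ per round. It uses $O(1)$ arms, $O(1)$ registers and $O(\log(n/\epsilon))$ bits.*

**Theorem 4.** *There is an absolute constant $C$ such that, for every $\delta\in(0,1)$ and every horizon $H$, some pool algorithm has expected regret $O_\delta(n^CH^\delta)$. It uses $O_\delta(1)$ arms and registers and $O_\delta(\log nH)$ bits.*

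### 1.5 Our Techniques and Additional Related Work

The local repetition lemma of Feige et al. says that the block averages of a bounded sequence change little at most scales. Related arguments appear in Drucker (2013) and Qiao and Valiant (2019). At a repetitive scale, a player can keep an arm for as long as it meets a fixed aspiration level, and she will rarely discard the best arm.

We first make this idea work within polynomially many rounds. At each repetitive scale, either keeping arms improves the player's reward, or she discards many arms. In the second case the best arm becomes much more likely to be the one left in her hand, and that arm serves as a sample for the next scale. A probability cannot grow forever, so the regret per round is at most an inverse power of a logarithm.

To improve on this rate, we *audit* an arm $e$ by searching for arms that beat it. Its *score* is the extra reward that the search collects. An arm that trails the best arm by $\Delta$ has score roughly $\Delta/\mathrm{polylog}$ or more. If the best arm has score $\sigma$, we can select arms of score at most $\mathrm{polylog}\cdot\sigma$, and these trail the best arm by at most $\mathrm{polylog}\cdot\sigma$.

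We have no bound on $\sigma$. However, the best arm together with its audit earns $\sigma$ *more* than the best arm alone. If we compete with audited arms, it is therefore enough to shrink the gap by a polylogarithmic factor. Local repetition supplies that factor.

Several supporting ideas are borrowed. Using one learner as a baseline for another, and thereby shrinking the range of the rewards, follows Peng and Zhang (2023). Bandit algorithms at nested time scales appear in Xu and Zhao (2021). Our selection rule uses a doubling schedule in the spirit of Luby et al. (1993) and budgets reminiscent of Assadi and Wang (2020). Measuring an arm at a random round of a block is a standard device (Awerbuch and Kleinberg, 2008).

### 1.6 Extensions and Limitations

**Unknown horizon.** Restarting at powers of two preserves Theorem 1, with $O_\delta(\log nt)$ bits in round $t$.

**Intervals.** Since it restarts periodically, the algorithm of Corollary 2 has expected regret at most $\epsilon|I|+\mathrm{poly}(n/\epsilon)$ on every interval $I$.

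**What remains open.** We do not know whether $O(1)$ words allow regret $O(\sqrt{nT})$. Our constants are very large, and we have not tried to reduce them.

## 2 Proofs

### 2.1 Conventions

Each analysis fixes an arbitrary *reference arm* $*$. We write $y^+=\max(y,0)$ and $y^-=(-y)^+$.

Let $L\ge\log n$ be an integer larger than a suitable absolute constant. A pool algorithm is *light* if it has horizon $2^{O(L)}$ and uses $O(1)$ arms, $O(1)$ registers and $O(L)$ bits. It has *guarantee $(\beta,\epsilon)$* if, on every table, its expected pay per round is at least $(1-\beta)\bar r-\epsilon$, where $\bar r$ is the average reward of the reference arm.

We often run an algorithm on a derived table whose entries are produced by other randomized procedures. In the analysis, the coins for all entries are tossed in advance, so the table is fixed independently of the algorithm that plays it. In the implementation, only the requested entries are simulated, each once.

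We round the original rewards down to multiples of $1/T$, which costs at most 1 in regret. Each derived table arises through boundedly many stages of sums, differences, maxima, minima and divisions by an integer of size $\mathrm{poly}(nT)$. In Theorem 1, a register therefore takes $O_\delta(\log nT)$ bits.

We use one external result.

**Fact 5** (Neu, 2015, Theorem 1). *With $K\ge2$ options and $N$ steps, against a possibly adaptive adversary, the realized regret $Y$ of the bandit algorithm Exp3-IX is $O(\sqrt{KN\log K}\,\log(2/\zeta))$ with probability $1-\zeta$. One tuning works for every $\zeta\in(0,1)$. Hence $\mathbf EY^+=O(\sqrt{KN\log K})$.*

Exp3-IX stores one cumulative loss estimate per option. It increases the estimate of the played option by $\text{loss}/(p+\gamma)$, where $p$ is that option's probability and $\gamma=\sqrt{\ln K/(2KN)}$. We round each increment down to a multiple of $1/N$. This amounts to lowering each loss adaptively by at most $2/N$, so Fact 5 still holds, and $O(K\log KN)$ bits suffice.

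### 2.2 Local Repetition and a One-Arm Algorithm

Consider a hierarchy of blocks with levels $0,\dots,D$. A level-0 block is a round, each higher block is divided into children of equal length, and the level-$D$ block is the whole horizon. Let $B_j$ be the level-$j$ block containing a uniformly random round. For a function $f$ on blocks, let $\bar f(B)$ be its average over the children of $B$.

When $f=\bar f$, the next lemma is the variance argument of Feige et al. We need a version in which $f$ may increase from one level to the next.

**Lemma 6** (Local repetition with drift). *Let $f$ take values in $[0,1]$, and suppose that $h(B):=f(B)-\bar f(B)+D^{-2}\ge0$ for all blocks of positive level. Then*
$$\sum_{j=1}^D\mathbf E\,h(B_j)\le2,\qquad\sum_{j=1}^D\mathbf E\,|f(B_{j-1})-\bar f(B_j)|\le\sqrt{5D}.$$

*Proof.* The first sum telescopes to at most $1+1/D$. Since $f^2-\bar f^2\le2h$,
$$\mathbf E\big(f(B_{j-1})-\bar f(B_j)\big)^2=\mathbf Ef(B_{j-1})^2-\mathbf E\bar f(B_j)^2\le\mathbf Ef(B_{j-1})^2-\mathbf Ef(B_j)^2+2\mathbf Eh(B_j).$$
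These terms sum to at most 5. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 7.** *There is a light one-arm algorithm with guarantee $(0,6L^{-1/6})$.*

*Proof.* Set
$$\alpha=1/\lceil L^{1/6}\rceil,\qquad D=3600\alpha^{-4},\qquad d=32D\alpha^{-1}\lceil n^{2/D}\rceil.$$
The *aspirations* are $\alpha,2\alpha,\dots,1$. Choose $d'=\mathrm{poly}(1/\alpha)$ so that Exp3-IX with $1/\alpha+1$ options and $d'$ steps has expected regret at most $D^{-2}$ per step. A block of positive level consists of $d'$ *segments*, each made of $d$ consecutive children.

At level 0, $\mathsf{Play}_0$ plays any arm and $\mathsf{Draw}_0$ outputs a uniformly random arm. Algorithm 1 defines the higher levels. In rounds that it leaves unspecified, any arm is played. Our algorithm is $\mathsf{Play}_D$.

> **Algorithm 1.**
>
> $\mathsf{Hold}_j(a)$, on a segment. Start empty-handed. On each child:
> - If empty-handed, run $\mathsf{Play}_{j-1}$ with probability $1-1/D$. Otherwise run $\mathsf{Draw}_{j-1}$ and take its output in hand.
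> - If holding an arm, play it throughout the child. Then discard it if its average reward since it was taken is below $a$.
>
> $\mathsf{Play}_j$, on a level-$j$ block. Run Exp3-IX with one step per segment. The options are $\mathsf{Hold}_j(a)$ for each aspiration $a$, and running $\mathsf{Play}_{j-1}$ on every child. The feedback is a bit whose mean is the reward in a random round of the segment.
>
> $\mathsf{Draw}_j$, on a level-$j$ block. With probability $1/2$, run $\mathsf{Draw}_{j-1}$ on a random child and output its result. Otherwise run $\mathsf{Hold}_j(a)$ on a random segment with a random aspiration. Output the arm in hand at the end, or any arm if there is none.

*Memory.* The horizon $(dd')^D$ has logarithm $2\log n+O(D\log(1/\alpha))=O(L)$. A procedure that holds an arm calls no other procedure, so only one arm and one running sum are held at a time. The feedback bit is maintained by reservoir sampling, using the round counter. Each level stores $O(\log d+\alpha^{-1}\log(1/\alpha))$ bits, for a total of $O(L)$.

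*Reward.* For a block $B$, let $\mu(B)$ be the average reward of $*$, and let $v(B)$ be the expected average reward of $\mathsf{Play}$. Put $h=v-\bar v+D^{-2}$. The option of running $\mathsf{Play}_{j-1}$ throughout shows that $h\ge0$. Thus Lemma 6 applies to both $\mu$ and $v$.

Let $\pi_a(B')$ be the probability that $\mathsf{Hold}(a)$ enters the child $B'$ empty-handed. If an arm is held for $s$ children, its averages on them sum to at least $a(s-1)$. The expected number of draws per child is at most $1/D$. Comparing $\mathsf{Play}$ with the option $\mathsf{Hold}(a)$ gives
$$h(B)\ge\mathbf E_{B'}\big[(1-\pi_a(B'))(a-v(B'))\big]-2/D,\tag{1}$$
where $B'$ is a random child of $B$.

Call $B$ *behind* if $\mu(B)-v(B)\ge4\alpha$. For such a block, let $a$ be the aspiration in $(\mu(B)-2\alpha,\mu(B)-\alpha]$. Then $a-\bar v(B)\ge\alpha$. A child $B'$ is *safe* if $*$, when drawn in $B'$, is kept by $\mathsf{Hold}(a)$ through the end of the segment. It is *good* if it is safe and $\pi_a(B')\ge1/2$, and *bad* otherwise.

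*Few children are bad.* If child $k$ of a segment is unsafe, then $\mu$ averages less than $\mu(B)-\alpha$ on the children $k+1,\dots,k'$, for some $k'>k$. Take the first unsafe $k$, charge the indices $k,\dots,k'-1$ to this interval, and continue from $k'$. The intervals are disjoint, so the unsafe fraction is at most $\mathbf E_{B'}|\mu(B')-\mu(B)|/\alpha$. Also, (1) gives
$$\alpha\,\mathbf E_{B'}[1-\pi_a(B')]\le h(B)+2/D+\mathbf E_{B'}|v(B')-\bar v(B)|.$$
By Markov's inequality and Lemma 6, the expected number of $j$ for which $B_j$ is behind and $B_{j-1}$ is bad is at most
$$(3\sqrt{5D}+8)/\alpha\le15\sqrt D/\alpha.$$
This number therefore exceeds $D/2$ with probability at most $\alpha/2$.

*Amplification.* Let $g=\mu-v$, and suppose for a contradiction that $g(B_D)>6\alpha$. We have $\mathbf E[g(B_{j-1})\mid B_j]\ge g(B_j)-D^{-2}$. Descend from $B_D$, and stop at the first block that is not behind, or at level 0. The expected final value of $g$ exceeds $5\alpha$. As $g\le1$, all the $B_j$ are behind with probability at least $\alpha$. So with probability at least $\alpha/2$, at least $D/2$ of them are good children.

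Let $p(B)$ be the probability that $\mathsf{Draw}$ outputs $*$ on $B$. Its first branch contributes $p(B')/(2dd')$ for each child $B'$. For each good child, its second branch contributes at least
$$\frac12\cdot\frac{\alpha}{d'}\cdot\frac12\cdot\frac1D\cdot p(B').$$
These contributions come from disjoint events, since they specify where the output was drawn. Hence $p(B)\ge\mathbf E_{B'}[w(B')p(B')]$, where $w=d\alpha/(4D)$ on good children and $w=1/2$ on all others. Unrolling down to level 0, where $p=1/n$, gives
$$1\ge p(B_D)\ge\frac{\alpha}{2n}\Big(\frac{d\alpha}{8D}\Big)^{D/2}\ge\frac\alpha2\,2^D>1.$$
Thus $g(B_D)\le6\alpha$. ∎

### 2.3 A Probe for Small Rewards

A *$(\kappa,\epsilon)$-probe* is a one-arm algorithm whose expected reward per round is at least $\kappa(\bar r-\epsilon)$ on every table. For example, playing a random arm for one round is a $(1/n,0)$-probe.

**Lemma 8.** *For $2^{-L}\le\epsilon\le1/2$ there is a light $(\kappa,\epsilon)$-probe with $\kappa=\Omega(\log^{-4}(1/\epsilon))$.*

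*Proof.* Set $g=\lceil\log(1/\epsilon)\rceil+4$, $d=(4g)^4$ and $\kappa=1/(32d)$. Let the horizon $N=d^D$ be the least power of $d$ above $(n/\epsilon)^2$. Each block now has $d$ children.

The procedure $\mathsf{Try}_j$ runs on a level-$j$ block and may return an arm. The returned *value* is the total reward of that arm since it was drawn, or 0 if no arm is returned. $\mathsf{Try}_0$ draws a random arm, plays it and returns it.

> **Algorithm 2:** $\mathsf{Try}_j$.
> - With probability $1/2$, decide to accept the arm returned by a random child. Otherwise choose a random $a\in\{2^{-i}d^{j-1}:0\le i<g\}$, and decide to accept the first arm returned with value at least $a$.
> - Run $\mathsf{Try}_{j-1}$ on successive children until an arm is accepted. Play that arm to the end of the block and return it.

The probe chooses a random $j\in[D]$ and runs $\mathsf{Try}_{j-1}$ on all blocks of that level. It holds one arm and one sum, and stores $O(\log d)$ bits per level. So it is light.

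Let $G(B)$ be the sum, over the children of $B$, of the expected value that $\mathsf{Try}$ returns when run there. The probe's expected total reward $\Gamma$ satisfies $D\Gamma\ge\sum_BG(B)$, summed over all blocks of positive level. Let $X=\sum_tr_t(*)$. It suffices to rule out the case $X\ge\epsilon N$ and $\Gamma<\kappa X$.

Choose a round $t$ with probability $r_t(*)/X$. Let $y_j(t)$ be the total reward of $*$ from round $t$ to the end of its level-$j$ block. Call level $j\ge1$ *bad* for $t$ if
$$y_{j-1}(t)<\theta(B):=4G(B)+\epsilon d^{j-1}/8,$$
where $B$ is the level-$j$ block of $t$. In each child of $B$, these rounds form a suffix on which $*$ earns less than $\theta(B)$. So the number $b(t)$ of bad levels satisfies
$$\mathbf E\,b(t)\le(4dD\Gamma+D\epsilon N/8)/X\le D/4.$$

Let $P_j(t)$ be the probability that $\mathsf{Try}_j$ returns the arm drawn in round $t$ and that this arm is $*$. Then $P_0(t)=1/n$, and the first acceptance rule always gives $P_j(t)\ge P_{j-1}(t)/(2d)$.

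If level $j$ is not bad, some threshold $a$ lies in $(y_{j-1}(t)/2,\,y_{j-1}(t)]$. An earlier child reaches this threshold with probability at most $G(B)/a\le1/2$. Hence $P_j(t)\ge P_{j-1}(t)/(4g)$ in this case. By Jensen's inequality,
$$1\ge\sum_tr_t(*)P_D(t)\ge\frac Xn(4g)^{-D}\,\mathbf E\,d^{-b(t)}\ge\frac{X}{n\sqrt N}\ge\frac{\epsilon\sqrt N}{n}>1,$$
a contradiction. ∎

### 2.4 A Selector for Small Losses

**Lemma 9.** *For a table of losses in $[0,1]$ with at most $2^D$ rounds, there is a one-arm algorithm with expected total loss at most $4(D+1)^3(X+n)$, where $X$ is the total loss of the reference arm. It uses one register and $O(D+\log n)$ bits.*

*Proof.* Let $B(s,t)$ be the smallest dyadic interval containing rounds $s$ and $t$.

> **Algorithm 3.** Play in episodes $k=1,2,\dots$. Each episode plays a fresh random arm. The *weight* of episode $k$ is the largest power of 2 dividing $k$.
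>
> If the current episode began in round $s$, its *allowance* in round $t$ is the largest weight of an episode begun so far in $B(s,t)$. End the episode as soon as its total loss exceeds its allowance.

For each of the $D+1$ dyadic intervals containing the current round, we store the largest weight of an episode begun in it. This is a monotone sequence over $D+2$ possible values, so it takes $O(D)$ bits.

Suppose there are $Z$ episodes. Their weights sum to at most $(D+1)Z$. An allowance never decreases during an episode and is at least 1, so an episode loses at most twice its final allowance.

Distinct episodes end with distinct intervals $B(s,t)$, because an episode either is a single round or crosses the midpoint of its interval. Dyadic intervals of one length are disjoint. So for each length, the corresponding final allowances sum to at most the total weight. The total loss is therefore at most $2(D+1)^2Z$.

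Let $X_B$ be the loss of $*$ on $B$. Call an episode *protected* if, for every dyadic $B$ containing its first round, at least $2X_B$ episodes have begun in $B$, counting itself. At most $\sum_B2X_B=2(D+1)X$ episodes are unprotected.

Among any $u$ consecutive episodes, one has weight greater than $u/2$. Hence a protected episode that draws $*$ never exceeds its allowance. Protection is determined before the draw, so the expected number of protected episodes is at most $n$. Thus $\mathbf EZ\le2(D+1)X+n$. ∎

### 2.5 From Additive to Multiplicative Guarantees

The rewards that a probe collects can serve as a clock. Between ticks of this clock the reference arm earns a bounded amount, so an additive error per tick becomes a relative error.

**Lemma 10.** *Suppose we have a $(\kappa,\epsilon)$-probe with horizon $N_1$, where $\kappa,\epsilon\le1$. Suppose also that a pool algorithm $A$ has horizon $N_2$ and guarantee $(0,\eta)$, where $\eta\le1/e$. Put $\lambda=\ln(1/\eta)$. For every multiple $M$ of $N_1$, some pool algorithm with horizon $M$ has guarantee*
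$$\Big(\frac{3\lambda\eta}{\kappa},\ \ \epsilon+\frac{4\lambda N_1N_2}{\kappa M}\Big).$$
*It uses one copy of each of the two algorithms, a register for each arm, and $O(\log M)$ more bits.*

*Proof.* Run the probe afresh on each block of $N_1$ rounds. If it earns $y$, then *tick* at the end of the block with probability $(y+\kappa\epsilon N_1)/(2N_1)$. The ticks are independent. A block on which $*$ earns $X_B$ ticks with probability at least $\kappa X_B/(2N_1)$. The $Z$ ticks cut the horizon into $Z+1$ intervals.

Let $\rho=N_1(1+\lceil2\lambda/\kappa\rceil)\le4\lambda N_1/\kappa$. In parallel with the probe, run $A$ repeatedly, treating each interval $I$ as one round with rewards $\min\{1,\sum_{t\in I}r_t(i)/\rho\}$.

Let $X=\sum_BX_B$. Truncation can remove reward of $*$ from block $B$ only if the preceding blocks of its interval have reward greater than $\rho-N_1$. None of those blocks ticked, an event of probability at most $\exp(-\kappa(\rho-N_1)/(2N_1))\le\eta$. So truncation removes at most $\eta X$ in expectation.

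Let $P$ be our expected total pay. At most $N_2$ of the $Z+1$ intervals lie outside the first $\lfloor Z/N_2\rfloor$ runs of $A$. Conditioning on the ticks gives
$$P\ge(1-\eta)X-\rho\eta\,\mathbf EZ-\rho N_2.$$
The probe's arm is in the pool, so $\rho\,\mathbf EZ\le(2\lambda/\kappa)(P+\kappa\epsilon M)$. Since $2\lambda\eta\le1$,
$$(1+2\lambda\eta/\kappa)P\ge(1-\eta)X-\epsilon M-\rho N_2.$$
Dividing by $1+2\lambda\eta/\kappa$ proves the lemma. ∎

**Lemma 11.** *Given an algorithm with guarantee $(\beta,\epsilon)$, where $\beta\le1$, one can combine $k$ copies to obtain guarantee $(\beta^k,k\epsilon)$ on the same horizon.*

*Proof.* Let $b_t^j$ be the largest reward in the pools of the first $j$ copies, with $b_t^0=0$. Run copy $j$ on the table $(r_t(i)-b_t^{j-1})^+$, which is independent of its coins. Its pay is $b_t^j-b_t^{j-1}$. If $\Delta_j$ is the expected average of $r_t(*)-b_t^j$, then $\Delta_j\le\beta\Delta_{j-1}+\epsilon$. ∎

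**Proposition 12.** *There is a light algorithm with guarantee $(L^{-8},\,2\cdot2^{-L})$ and horizon at least $n2^L$.*

*Proof.* Apply Lemma 10 to the algorithm of Lemma 7 and the probe of Lemma 8 with $\epsilon=L^{-14}$. The relative error is $O(L^{-1/6}\log^5L)\le L^{-1/7}$. A horizon of $2^{O(L)}$ makes the additive error at most $2L^{-14}$. By Lemma 11, 98 copies have guarantee $(L^{-14},196L^{-14})$, and hence guarantee $(0,L^{-13})$.

Apply Lemma 10 again, to this algorithm and the probe with $\epsilon=2^{-L}$. Now $\kappa=\Omega(L^{-4})$, so the relative error is $O(L^{-9}\log L)\le L^{-8}$. A sufficiently large horizon $2^{O(L)}$ gives the claim. ∎

### 2.6 Upper Bounds for the Pool Game

**Theorem 3** (restated). *There is a light algorithm with guarantee $(0,\,3\cdot2^{-L})$.*

*Proof.* Let $\epsilon=2^{-L}$. Take the probe of Lemma 8, with $\kappa=\Omega(L^{-4})$ and horizon $N_1$. Take the algorithm $A$ of Proposition 12, with horizon $M$. We play $M$ blocks of $N_1$ rounds. Write $r_B(e)$ for the average reward of arm $e$ on block $B$.

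To *audit* $e$ on $B$, keep $e$ in the pool and run the probe on the table $(r_t(i)-r_t(e))^+$. Let the *score* $s_B(e)$ be the probe's average reward. The two arms of the audit are paid $r_B(e)+s_B(e)\le1$ per round, and
$$\mathbf E\,s_B(e)\ge\kappa\big(r_B(*)-r_B(e)-\epsilon\big).\tag{2}$$

> **Algorithm 4.** Run two algorithms in parallel, each taking one step per block.
> - Run Algorithm 3 on the losses $s_B(e)$. Call its choice $k_B$.
> - Run $A$ on the rewards $\big(r_B(e)+s_B(e)-r_B(k_B)\big)^+$.
>
> During $B$, audit $k_B$ and every arm in the pool of $A$.

There are $O(1)$ audits at a time, so this algorithm is light. Let $\sigma$ and $\Delta$ be the expected averages over blocks of $s_B(*)$ and of $r_B(*)-r_B(k_B)$, respectively.

The choice of $k_B$ is independent of the audits on $B$. By (2), Lemma 9 and $M\ge n/\epsilon$,
$$\kappa(\Delta-\epsilon)\le\mathbf E\,\frac1M\sum_Bs_B(k_B)\le O(L^3)(\sigma+\epsilon).$$
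Therefore $\Delta+\sigma\le O(L^7)(\sigma+\epsilon)\le L^8(\sigma+\epsilon)$.

On each block, our pay per round is at least $r_B(k_B)$ plus the pay of $A$. In the table given to $A$, the reference arm has expected average at least $\Delta+\sigma$. So our expected pay per round is at least
$$\bar r-\Delta+(1-L^{-8})(\Delta+\sigma)-2\epsilon=\bar r+\sigma-L^{-8}(\Delta+\sigma)-2\epsilon\ge\bar r-3\epsilon.\qquad∎$$

*Proof of Theorem 4.* Let $2^{cL}$ bound the horizon in Theorem 3, and put $\delta'=\delta/(c+1)$. Choose the least admissible $L$ with $2^L\ge n^4H^{\delta'}$. Apply Lemma 10, with $M=H$, to Theorem 3 and the one-round $(1/n,0)$-probe.

The relative error is at most $9nL2^{-L}\le2^{-L/2}\le H^{-\delta'/2}$. The additive error, summed over all rounds, is at most $4nL2^{cL}\le2^{(c+1)L}=O(n^{4(c+1)}H^\delta)$. By Lemma 11, $\lceil2/\delta'\rceil$ copies reduce the relative error to at most $1/H$. ∎

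### 2.7 Upper Bound for Bandits

We now use the pool algorithm to extend the horizon of a bandit algorithm. The pool algorithm will see the advantage of each arm over the old algorithm, truncated at a level $\rho$. The following lemma controls the cost of truncation using expected regret alone. Define
$$\psi(y)=y-\min(y^+,\rho).$$
This function is nondecreasing and 1-Lipschitz. It satisfies $\psi(y)\le y$ and $\psi(y)\le(y-\rho)^+$.

**Lemma 13.** *Let $Y_1,\dots,Y_m$ be independent bounded random variables with $\mathbf EY_j\le R$, where $m\ge2$ and $R>0$. Then $\mathbf E\,\psi(\min_jY_j)\le2R(2R/\rho)^{m-1}$.*

*Proof.* Suppose $\mathbf EY_j^+\ge2R$ for some $j$. Then $\mathbf EY_j^-\ge R$. For any $k\ne j$, Jensen's inequality gives
$$\mathbf E\min(Y_j,Y_k)\le\mathbf E\min(Y_j,R)\le R-\mathbf EY_j^-\le0,$$
and the claim follows from $\psi(y)\le y$. Otherwise, Markov's inequality gives
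$$\mathbf E(\min_jY_j-\rho)^+\le\mathbf EY_1^+\prod_{j\ge2}\Pr(Y_j>\rho)\le2R(2R/\rho)^{m-1}.\qquad∎$$

**Lemma 14.** *Let $m=\lceil1/\delta\rceil+1$ and $H>n+m$. Suppose a bandit algorithm $A$ has horizon $\ell$ and expected regret at most $R$, where $R\ge1$. Then there is a bandit algorithm with horizon $H^2\ell$ and expected regret*
$$O_\delta\big(n^CH^{1+2\delta}R+H^2\sqrt\ell\big).$$
*It uses $m$ copies of $A$, together with $O_\delta(1)$ registers and $O_\delta(\log nH\ell)$ bits.*

*Proof.* Divide the horizon into $H$ *epochs*, each consisting of $\ell$ *groups* of $H$ rounds. Define $m+n$ *threads*, which restart in each epoch and take one step per group:

- The $m$ *base threads* are independent copies of $A$.
- For each arm $e$, a *trial thread* runs Exp3-IX with two options: arm $e$, and the current arm of the first base thread.

At the start of a group, each thread chooses its arm. The threads are then assigned distinct, uniformly random rounds of the group. Each thread's feedback is the reward of its arm in its round.

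Let $u_\tau$ be the total feedback of thread $\tau$ in the epoch, and let $b$ be the largest $u_\tau$ among the base threads. Set $\rho=\lceil2H^\delta R\rceil$. For the trial thread of arm $e$, put
$$x(e)=\min\{(u_e-b)^+,\rho\}/\rho.$$

> **Algorithm 5.**
> - Run the algorithm of Theorem 4 on the table $x$, with one step per epoch. Pad its pool to a fixed size.
> - The *active* threads are the base threads and the trial threads of the arms in the pool. Simulate only these, playing each one's arm in its assigned rounds.
> - In the remaining rounds of the epoch, use a fresh Exp3-IX to choose which active thread's arm to play.

Let $q=O_\delta(1)$ be the number of active threads. Their rounds in a group form a random $q$-tuple of distinct rounds, which can be sampled without reference to the other threads. This gives the memory bound.

Fix an epoch, and let $HF$ be the total reward of $*$ in it. The active set is determined before the epoch and is independent of its randomness. Let $F_\tau$ be the reward of $*$ on the rounds of thread $\tau$. Then $\mathbf EF_\tau=F$ and $\mathbf E|F_\tau-F|\le\sqrt\ell$.

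*Assigned rounds.* Conditioned on all the assignments, the regrets $Y_j=F_j-u_j$ of the base threads are independent and have means at most $R$. Hence $\mathbf Eu_j\ge F-R$.

The first base thread chooses its arm before the rounds of a group are assigned. Its arms therefore have the same expected reward on a trial thread's rounds as on its own. By Fact 5, every trial thread has $\mathbf Eu_e\ge F-R-O(\sqrt\ell)$.

*Remaining rounds.* Let $U_\tau$ be the total reward of the arms of an active thread $\tau$ on these rounds. Then $U_\tau/(H-q)-u_\tau$ is a sum of $\ell$ martingale differences bounded by 1. By Fact 5, our expected reward on these rounds is at least $(H-q)\,\mathbf E\max_\tau u_\tau-O_\delta(H\sqrt\ell)$, where $\tau$ ranges over the active threads.

Combining the two kinds of rounds, the expected regret of the epoch is at most
$$qR+(H-q)\,\mathbf E\big[F-\max_\tau u_\tau\big]+O_\delta(H\sqrt\ell).\tag{3}$$

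*The pool.* The maximum in (3) is at least $b$ plus $\rho$ times the pay of the pool. Theorem 4 gives
$$\sum_{\text{epochs}}\mathbf E\big[F-\max_\tau u_\tau\big]\le O_\delta(\rho n^CH^\delta)+\sum_{\text{epochs}}\mathbf E\big[F-b-\rho x(*)\big].\tag{4}$$
In each epoch,
$$F-b-\rho x(*)\le\psi(F-b)+(F-u_*)^+\le\psi(\min_jY_j)+\sum_{j=1}^m|F-F_j|+(F-u_*)^+.$$
Apply Lemma 13 conditionally on the assignments. The first term on the right has expectation at most $2RH^{-\delta(m-1)}\le2R/H$. The other terms have expectation $O_\delta(\sqrt\ell)$, using Fact 5 for the last one.

Hence (4) is $O_\delta(n^CH^{2\delta}R+H\sqrt\ell)$. Summing (3) over the epochs proves the lemma. ∎

**Theorem 1** (restated). *With $O_\delta(\log nT)$ bits, a bandit algorithm can guarantee expected regret $O_\delta(n^{O(1/\delta)}T^{1/2+\delta})$.*

*Proof.* Let $k=\lceil1/\delta\rceil$ and $H=\max\{\lceil T^{1/(2k)}\rceil,\,n+m+1\}$, with $m$ as in Lemma 14. Start with any one-round algorithm, whose regret is at most $R_0=1$. Apply Lemma 14 a total of $k$ times. After $j$ applications the horizon is $H^{2j}$, and the regret bounds satisfy
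$$\frac{R_{j+1}}{H^{j+1}}=O_\delta\Big(n^CH^{2\delta}\,\frac{R_j}{H^j}+H\Big).$$
Thus $R_k=O_\delta(n^{Ck}H^{k+2\delta k+1})$. Since $H=O_\delta(nT^{1/(2k)})$, this is $O_\delta(n^{O(1/\delta)}T^{1/2+2\delta})$.

The final horizon is at least $T$, and padding the table with zero rewards does not change the regret. Each application multiplies the memory by $m$ and adds $O_\delta(\log nT)$ bits, so the total is $O_\delta(\log nT)$. Replacing $\delta$ by $\delta/2$ completes the proof. ∎

## References

- S. Assadi and C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*, 2020.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.
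- V. Braverman, S. Garg, C. Wang, D. Woodruff and S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533, 2026.
- N. Brukhim, N. Cesa-Bianchi and C. Ciliberto. Lookahead identification in adversarial bandits: accuracy and memory bounds. arXiv:2603.00803, 2026.
- A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.
- U. Feige, T. Koren and M. Tennenholtz. Chasing ghosts: competing with stateful policies. *FOCS*, 2014. arXiv:1407.7635.
- D. Liau, E. Price, Z. Song and G. Yang. Stochastic multi-armed bandits in constant space. *AISTATS*, 2018.
- M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.
- G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NIPS*, 2015.
- B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.
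- B. Peng and F. Zhang. Online prediction in sub-linear space. *SODA*, 2023.
- M. Qiao and G. Valiant. A theory of selective prediction. *COLT*, 2019.
- V. Srinivas, D. Woodruff, Z. Xu and S. Zhou. Memory bounds for the experts problem. *STOC*, 2022.
- S. Xing, K. Wu, H. He, Y. Guo and Y. Shi. Agentic group evolution for frontier scientific discovery. arXiv:2612.00750, 2026.
- X. Xu and Q. Zhao. Memory-constrained no-regret learning in adversarial multi-armed bandits. *IEEE Transactions on Signal Processing*, 2021.
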